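# The Exact Projection–Power Trade-off in Sliced Wasserstein Two-Sample Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many projections the sliced Wasserstein (SW) two-sample test needs. Tran and Schreuder showed that the permutation test with $n$ observations and $L$ random directions detects bounded alternatives with $\mathrm{SW}_p^p\gtrsim (L\wedge n)^{-1/2}$. We prove that its exact separation rate, for every $p\ge1$ and every fixed dimension $d\ge2$, is
$$
\frac1{\sqrt n}+\frac{L^{-\kappa}}{\log^p(e+\sqrt n\,L^{-\kappa})},\qquad \kappa=1+\frac p{d-1}.
$$
No data-independent choice of directions and nonnegative weights improves this rate. The minimax rate is therefore reached exactly when $L\gtrsim n^{(d-1)/(2(d-1+p))}$. We also obtain the optimal dependence on the dimension, and replace bounded support by a moment of any order above $2p$. Finally, we give a variant that projects each observation at most once and is minimax optimal jointly in the sample size, the dimension and both error probabilities.

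## 1 INTRODUCTION

Validating a simulator or a generative model often means comparing two large multivariate samples. If their laws are $\mu$ and $\nu$, the question is to test
$$
\mathcal H_0:\mu=\nu\qquad\text{against}\qquad\mathcal H_1:\mu\ne\nu .
$$
The sliced Wasserstein distance (Rabin et al., 2011) suits this task because it reduces the comparison to sorting projected data. Each direction costs a pass over both samples, so the number $L$ of directions governs the running time.

Tran and Schreuder (2025) gave a finite-sample power guarantee for the permutation SW test. For laws on a ball of radius $D$ and smaller sample size $n$, their level-$\alpha$ test with $B$ permutations has power $1-\beta$ when
$$
\mathrm{SW}_p^p(\mu,\nu)\ge \frac{C(D,p,\alpha,\beta,B)}{\sqrt{L\wedge n}}. \tag{1}
$$
They also proved that $n^{-1/2}$ is the minimax rate. Reaching it through (1) takes $L\asymp n$ directions, and hence quadratic time. Moreover, their lower bound carries a factor $d^{-p/2}$ that is absent from (1).

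In this paper we replace (1) by matching upper and lower bounds, valid for all $n$ and $L$. The projection term turns out to decay faster than $1/L$. For $p=2$, the minimax rate needs $n^{1/6}$ directions in the plane and $n^{1/4}$ in three dimensions. For every $p$ and in every dimension, $\sqrt n$ directions suffice. We also recover the factor $d^{-p/2}$ and allow unbounded support. We then show that a different statistic, which assigns disjoint blocks of data to the directions, is minimax optimal at the cost of a single projection.

Sections 2 and 3 give the background and earlier work. Section 4 defines the tests, Section 5 states the results, and Section 6 concludes. The proofs are in the Supplementary Material.

## 2 BACKGROUND

### 2.1 Problem setup

We observe independent samples $Y_1,\dots,Y_n\sim\mu$ and $Z_1,\dots,Z_m\sim\nu$ in $\mathbb R^d$, with $n\le m$ and $d\ge2$. Throughout, $p\ge1$, $\alpha,\beta>0$ and $\alpha+\beta<1$. We use two classes of pairs $(\mu,\nu)$.

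- $\mathcal M_q(D)$: both laws satisfy $\mathbb E\|X\|^q\le D^q$.
- $\mathcal B_k(D)$: both laws are supported on the centered ball of radius $D$ in a common, unknown, $k$-dimensional subspace.

Thus $\mathcal B_k(D)\subset\mathcal B_d(D)\subset\mathcal M_q(D)$, and (1) concerns $\mathcal B_d(D)$.

### 2.2 Sliced Wasserstein distance

For $v\in\mathbb R^d$, let $\mu_v$ be the law of $\langle v,X\rangle$ when $X\sim\mu$. Let $W_p$ be the $p$-Wasserstein distance and $\sigma$ the uniform law on $\mathbb S^{d-1}$. We set
$$
w(v)=W_p(\mu_v,\nu_v),\qquad \mathrm{SW}_p^p(\mu,\nu)=\int w^p\,d\sigma ,
$$
and call $w$ the *profile* of the pair. It is even and positively homogeneous.

### 2.3 Minimax optimality

The separation of a test $\phi$ over a class $\mathcal F$ is the largest discrepancy that it can miss:
$$
\tilde\epsilon(\phi,\mathcal F)=\sup\big\{\mathrm{SW}_p^p(\mu,\nu):(\mu,\nu)\in\mathcal F,\ \mathbb P(\phi\text{ accepts})>\beta\big\}.
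$$
Probabilities include the randomness of the test. The minimax separation $\epsilon^\dagger(\mathcal F)$ is the infimum of $\tilde\epsilon(\phi,\mathcal F)$ over level-$\alpha$ tests. A sequence of tests is *rate-optimal* if $\tilde\epsilon/\epsilon^\dagger$ stays bounded.

## 3 RELATED WORK

**Transport-based tests.** The closest work is Tran and Schreuder (2025), whose test we analyze without modification. Other tests use projected or max-sliced distances (Wang et al., 2021; Hu and Lin, 2025). Maillard and Saumard (2026) derive separation rates for Wasserstein tests with bootstrap calibration.

**Estimating sliced distances.** Xu and Huang (2022) and Nietert et al. (2022) combine Lipschitz continuity in the direction with concentration on the sphere, and obtain Monte Carlo errors of order $L^{-1/2}$. Tran (2026) establishes minimax estimation rates for $\mathrm{SW}_p^p$ under projected moment conditions. Douzal et al. (2026) reach the estimation rate $n^{-1/2}$ with fewer directions for Sobolev densities, using control variates. Our guarantees need no smoothness, and do not go through an additive bound on the Monte Carlo error.

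**Restricted sets of directions.** Cholaquidis (2026) proves that, for a fixed set of directions with positive measure and an angular gap, a projected $W_1$ error $\delta$ gives a worst-case reconstruction error of order $1/\log(1/\delta)$. His upper bound uses polynomial extrapolation and band-limited smoothing, and his lower bound conditions a random sum on parity. Our Lemmas 10 and 13 use the same devices. As he observes, his two constants do not match when the gap shrinks. We need bounds on the profile that remain sharp in that regime, and for all $p$.

**Calibration and allocation.** The validity of random permutations is classical (Hemerik and Goeman, 2018), and Kim et al. (2022) develop their minimax theory. Our block test adapts Levin's work-investment strategy from property testing (see Goldreich, 2014), combined with the usual median amplification.

## 4 PERMUTATION SW TESTS

### 4.1 Permutation procedure

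Let $T_0$ be the value of a statistic $T$ on the data. Let $T_1,\dots,T_B$ be its values after independent random relabellings, with the directions held fixed. We reject when
$$
\mathsf p:=\frac{\#\{0\le b\le B:T_b\ge T_0\}}{B+1}\le\alpha ,
$$
and we always assume $\alpha(B+1)\ge1$.

**The averaged test $\Delta_L$.** This is Algorithm 1 of Tran and Schreuder (2025), written with a p-value. Relabellings are uniform permutations of the pooled sample, and
$$
T=\frac1L\sum_{\ell=1}^L W_p^p(\hat\mu_{\theta_\ell},\hat\nu_{\theta_\ell}),\qquad\theta_\ell\overset{\text{iid}}\sim\sigma,
$$
where $\hat\mu,\hat\nu$ are the empirical measures.

More generally, a *design of size $L$* is a random probability measure $\varsigma$ on at most $L$ directions, independent of the data and the permutations. Its test uses $T=\int W_p^p(\hat\mu_\theta,\hat\nu_\theta)\,\varsigma(d\theta)$. This covers deterministic grids, orthogonal frames and quasi-Monte Carlo points.

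**The block test.** Here a relabelling swaps $Y_i$ and $Z_i$ with probability $1/2$, independently for each $i\le n$.

> **Algorithm 1 (Block SW statistic).** Input: an odd integer $K\le n/2$.
>
> 1. From the pairs $(Y_i,Z_i)_{i\le n}$, form $K$ disjoint groups of size $s=\lfloor n/K\rfloor$.
> 2. Let $s_\ell=\lfloor s/(2\ell\log^2(e\ell))\rfloor$, and let $M$ be the last index with $s_\ell\ge1$. In each group, form disjoint blocks of sizes $s_1,\dots,s_M$.
> 3. Draw an independent uniform direction for each block. Let $T_{g,\ell}$ be $W_p^p$ between the two projected empirical measures of block $\ell$ in group $g$.
> 4. Return $T=\operatorname{median}_{g\le K}\ \max_{\ell\le M}\,T_{g,\ell}/\ell$.

Groups and blocks are formed by index, without looking at the data. The blocks fit because $\sum_{\ell\ge1}1/(\ell\log^2(e\ell))\le2$.

### 4.2 Computational complexity

After the projections are sorted, each relabelling takes linear time per direction. The averaged test therefore costs $O(Lm(d+\log m+B))$. The block test projects each observation at most once and costs $O(n(d+\log n+B))$. Neither test needs to know $D$, $q$ or $k$.

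## 5 THEORETICAL ANALYSIS

For $k\ge2$, write $\kappa_k=1+p/(k-1)$. No constant below depends on $n,m,d,D,L$ or $B$.

### 5.1 Level of the tests

**Proposition 1 (Type I error).** All the tests of Section 4 have level $\alpha$.

This is the standard guarantee for random transformations drawn from a group that preserves the null law (Hemerik and Goeman, 2018).

### 5.2 Power of the tests

We first strengthen (1) in its dependence on $L$ and $d$, under a weaker assumption.

**Theorem 2 (Power control).** Let $q>2p$. The test $\Delta_L$ has power at least $1-\beta$ against every pair in $\mathcal M_q(D)$ with
$$
\mathrm{SW}_p^p(\mu,\nu)\ge C(p,q,\alpha,\beta)\Big(\frac D{\sqrt d}\Big)^p\Big(\frac1{\sqrt n}+L^{-\kappa_d}\Big).
$$
On $\mathcal B_d(D)$, it is also sufficient that
$$
\mathrm{SW}_p^p(\mu,\nu)\ge C(p)\,D^p\bigg\{\sqrt{\frac{\log(4/(\alpha\beta))}{n}}+\Big(\frac{\log(4/\beta)}L\Big)^{\kappa_d}\bigg\}.
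$$

Our main theorem gives the exact rate. Taking $k=d$ gives the setting of (1).

**Theorem 3 (Exact separation rate).** Let $2\le k\le d$. For all $m\ge n\ge1$ and $L\ge1$,
$$
\tilde\epsilon\big(\Delta_L,\mathcal B_k(D)\big)\asymp\Big(\frac D{\sqrt d}\Big)^p\left\{\frac1{\sqrt n}+\frac{L^{-\kappa_k}}{\log^p\big(e+\sqrt n\,L^{-\kappa_k}\big)}\right\},
$$
with constants depending only on $k,p,\alpha,\beta$. The lower bound holds for the test of every design of size $L$.

The rate has a geometric reading. The directions can miss a cap of measure $1/L$, whose radius is $r\asymp L^{-1/(k-1)}$. A Lipschitz profile that is small outside this cap has height at most of order $r$ inside it, which contributes $r^p/L=L^{-\kappa_k}$. The logarithm appears because compactly supported laws cannot confine their difference entirely to a cap.

The block test has no projection term at all.

**Theorem 4 (One projection per observation).** Let $q>2p$, and let $K$ be odd with $\log(3/(\alpha\beta))\le K\le n/2$. The block test has power at least $1-\beta$ against every pair in $\mathcal M_q(D)$ with
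$$
\mathrm{SW}_p^p(\mu,\nu)\ge C(p,q)\Big(\frac D{\sqrt d}\Big)^p\sqrt{\frac Kn}.
$$

### 5.3 Minimax optimality

The next bound uses the two-point construction of Tran and Schreuder (2025), with a sharper treatment of the error probabilities.

**Proposition 5.** We have $\epsilon^\dagger(\mathcal B_1(D))\ge c(p,\alpha,\beta)(D/\sqrt d)^pn^{-1/2}$. If $\alpha,\beta\le1/4$, then
$$
\epsilon^\dagger(\mathcal B_1(D))\ge c(p)\Big(\frac D{\sqrt d}\Big)^p\min\bigg\{1,\sqrt{\frac{\log(1/(\alpha\beta))}n}\bigg\}.
$$

For $\alpha,\beta\le1/4$ and the smallest admissible $K$, the block test is thus optimal on all our classes, up to a factor depending only on $p$ and $q$. For the averaged test we obtain the exact number of directions required.

**Corollary 6 (Projection budget).** Fix $p,\alpha,\beta$ and let $n\to\infty$.

1. For fixed $k\ge2$ and any $d=d_n\ge k$, the test $\Delta_L$ is rate-optimal on $\mathcal B_k(D)$ if and only if $L\gtrsim n^{(k-1)/(2(k-1+p))}$.
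2. If $d_n\to\infty$, it is rate-optimal on $\mathcal B_d(D)$ when $L\gtrsim\sqrt n$. It is not rate-optimal when $L=O(n^a)$ with $a<1/2$.

The moment threshold $2p$ cannot be lowered: for $p\le q<2p$, no test attains the rate $n^{-1/2}$ on $\mathcal M_q(D)$ (Section E.1).

## 6 CONCLUSION

We have characterized the separation rate of the permutation SW test for every sample size and number of directions. In fixed dimension, it needs polynomially fewer than $\sqrt n$ directions to be rate-optimal. Assigning disjoint blocks to the directions reduces the cost to that of one projection. Our results concern worst-case rates, and we have not optimized constants or run experiments. We leave open the endpoint $q=2p$ and the dependence on $k$ of the constants in Theorem 3.

---

# Supplementary Material

## OVERVIEW

Section A collects general inequalities. Section B bounds profiles that are small in most directions, and Section C controls sampling error. Section D proves the power guarantees, and Section E the lower bounds.

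**Additional notation.** We write $\sigma_k$ for the uniform law on $\mathbb S^{k-1}$, $e_1$ for the first basis vector, and $W_p(U,U')$ for the distance between the laws of $U$ and $U'$. Constants $c,C>0$ may change between lines, and depend only on the parameters allowed in the statement being proved.

## A SOME USEFUL INEQUALITIES

We use the following classical facts.

- **(F1)** On the line, the quantile coupling minimizes $\mathbb E\,h(U-U')$ for all convex $h\ge0$ simultaneously. Also, $W_1=\int|F-G|=\sup_f\{\mathbb Ef(U)-\mathbb Ef(U')\}$, where $F,G$ are the distribution functions and $f$ is 1-Lipschitz. The functional $W_p^p$ is jointly convex.
- **(F2)** Let $\theta\sim\sigma$ and $\Gamma_1=\sqrt d\,|\langle\theta,e_1\rangle|$. Then $c_a\le\mathbb E\Gamma_1^a\le C_a$ for $a\ge1$, and $\mathbb P(\Gamma_1<x)\le\sqrt x+x$. Both follow by writing $\theta$ as a normalized Gaussian vector.
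- **(F3)** *Lévy's isoperimetric inequality.* Among subsets of the sphere of given measure, caps minimize the measure of the geodesic $x$-neighbourhood.
- **(F4)** *Bernstein's inequality.* If $g\in L^1(\mathbb R)$ has Fourier transform supported in $[-a,a]$, then $\|g^{(j)}\|_1\le a^j\|g\|_1$.
- **(F5)** *Marcinkiewicz–Zygmund inequality.* For independent $\xi_1,\dots,\xi_s$ in a Hilbert space and $\omega\ge2$,
$$\mathbb E\Big\|\sum_i(\xi_i-\mathbb E\xi_i)\Big\|^\omega\le C_\omega s^{\omega/2-1}\sum_i\mathbb E\|\xi_i\|^\omega .$$

**Lemma 7.** For each test of Section 4 and each $t$,
$$\mathbb P(\text{accept})\le\mathbb P(T_0\le t)+\frac2\alpha\,\mathbb P(T_1>t).$$

*Proof.* If the test accepts and $T_0>t$, then at least $\lfloor\alpha(B+1)\rfloor\ge\alpha(B+1)/2$ of $T_1,\dots,T_B$ exceed $t$. Apply Markov's inequality to this count. ∎

**Lemma 8.** Let $\xi,\xi_1,\dots,\xi_L\ge0$ be i.i.d., and suppose $\mathbb P(L^{-1}\sum_\ell\xi_\ell\le t)\ge e^{-\lambda}$ with $t,\lambda>0$. Put $\tau=Lt/\lambda$. Then $\mathbb E\min(\xi,\tau)\le4t$ and $\mathbb P(\xi>\tau)\le4\lambda/L$.

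*Proof.* Let $\eta_\ell=\min(\xi_\ell/\tau,1)$. Since $e^{-x}\le1-x/2$ on $[0,1]$,
$$e^{-\lambda}\le\mathbb P\Big(\sum_\ell\eta_\ell\le\lambda\Big)\le\exp(\lambda-L\,\mathbb E\eta_1/2).$$
Hence $\mathbb E\eta_1\le4\lambda/L$, which gives both claims. ∎

## B PROPERTIES OF THE PROFILE

For a pair in $\mathcal M_q(D)$ with $q\ge p$,
$$
|w(v)-w(v')|\le2D\|v-v'\|,\qquad \|w^p\|_{L^3(\sigma)}\le C_p(D/\sqrt d)^p. \tag{2}
$$
The first bound follows by coupling two projections of the same vector. The second follows from $w(\theta)^p\le2^{p-1}\int|\langle\theta,x\rangle|^p\,d(\mu+\nu)$, Minkowski's inequality and (F2).

**Lemma 9.** Let $f\ge0$ be 1-Lipschitz on $\mathbb S^{d-1}$, with $\sigma(f>0)\le v\le1/2$. Then $\int f^p\,d\sigma\le C_p\,d^{-p/2}v^{\kappa_d}$.

*Proof.* Let $V(r)\propto\int_0^r\sin^{d-2}$ be the measure of a cap of geodesic radius $r$. Choose $r\le\pi/2$ with $V(r)=v$. The open $x$-neighbourhood of $\{f>x\}$ lies in $\{f>0\}$, so (F3) gives $\sigma(f>x)\le V((r-x)_+)$.

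Since $z\cot z$ decreases, the ratio $\sin(ru)/\sin(\pi u/2)$ is nondecreasing in $u\in(0,1]$. Its limit at $0$ is $2r/\pi$. This has two consequences.

First, $v\ge\frac12(2r/\pi)^{d-1}$, so $r\le\pi v^{1/(d-1)}$.

Second, the density on $[0,1]$ proportional to $\sin^{d-2}(ru)$ stochastically dominates the one proportional to $\sin^{d-2}(\pi u/2)$. For $y\in[0,1]$, using $\cos(\pi y/2)\ge1-y$, we get
$$
V(yr)/v\le2V(\pi y/2)\le\mathbb P\big(|\langle\theta,e_1\rangle|\ge1-y\big).
$$
Thus $\sigma(f>x)\le v\,\mathbb P(r|\langle\theta,e_1\rangle|\ge x)$. Integrating gives $\int f^p\,d\sigma\le v\,r^p\,\mathbb E|\langle\theta,e_1\rangle|^p$, and (F2) concludes. ∎

Bounded support gains a logarithm over this Lipschitz argument. In the next lemma it is essential that the constant does not depend on the size of $U$ and $U'$.

**Lemma 10.** Let $(U,V)$ and $(U',V')$ be random vectors in $\mathbb R^2$ with $U,U'\in L^p$ and $|V|,|V'|\le1$. Let $\delta>0$, and suppose that
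$$E=\{t\in[0,1]:W_p(U+tV,U'+tV')\le\delta\}$$
has Lebesgue measure at least $\gamma>0$. Then
$$W_p(U,U')\le C(p,\gamma)\Big\{\delta+\frac1{\log(e+1/\delta)}\Big\}.$$

*Proof.* Let $J=\lfloor\log(1/\delta)/\log(4e^2/\gamma)\rfloor$. If $J<1$, then $\delta>\gamma/(4e^2)$, and the bound $W_p(U,U')\le\delta+2$ suffices. Assume $J\ge1$ and put $h=e^2/J$.

Fix an even integer $a>p+1$. Let $Z$ be an independent variable with density proportional to $(\sin(x/a)/x)^a$. Then $Z\in L^p$, and its characteristic function vanishes outside $[-1,1]$. Set $\tilde U=U+hZ$ and $\tilde U'=U'+hZ$.

*Step 1: a bound in $W_1$.* For a 1-Lipschitz $f$, let $f_h=\mathbb Ef(\cdot+hZ)$ and
$$A(t)=\mathbb Ef_h(U+tV)-\mathbb Ef_h(U'+tV').$$
Then $|A|\le\delta$ on $E$. By (F4), $\|f_h^{(J+1)}\|_\infty\le h^{-J}$, so $\|A^{(J+1)}\|_\infty\le2h^{-J}$.

The set $E$ is closed. Choosing points greedily from the left gives $t_0<\dots<t_J$ in $E$ with gaps at least $\gamma/(J+1)$. The absolute values at $0$ of the Lagrange basis polynomials for these nodes sum to at most
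$$
\Big(\frac{J+1}\gamma\Big)^J\sum_{j=0}^J\frac1{j!\,(J-j)!}\le\Big(\frac{4e}\gamma\Big)^J .
$$
The interpolation remainder formula yields
$$|A(0)|\le(4e/\gamma)^J\delta+2h^{-J}/J!\le3e^{-J}.$$
Hence $W_1(\tilde U,\tilde U')\le3e^{-J}$.

*Step 2: passage to $W_p$.* Lift an optimal coupling of $U+t_0V$ and $U'+t_0V'$ to a coupling of the two vectors, and use the same $Z$ for both. This gives $\mathbb E(|\tilde U-\tilde U'|-2)_+^p\le\delta^p$. By (F1), the quantile coupling of $\tilde U,\tilde U'$ satisfies the same bound and also attains $W_1$. Since
$$|x|^p\le4^{p-1}|x|+2^p(|x|-2)_+^p,$$
we obtain $W_p^p(\tilde U,\tilde U')\le C(e^{-J}+\delta^p)$. Finally,
$$W_p(U,U')\le W_p(\tilde U,\tilde U')+2h\|Z\|_p\le C(\delta+1/J).\qquad∎$$

**Proposition 11.** Let $w$ be the profile of two laws on the unit ball of $\mathbb R^k$, $k\ge2$. Let $\delta,r,\gamma>0$, and suppose $\sigma_k(w>\delta)\le\min(r^{k-1},1-\gamma)$. Then
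$$\sup_{\mathbb S^{k-1}}w\le C(k,p,\gamma)\Big\{\delta+\frac r{\log(e+r/\delta)}\Big\}.$$

*Proof.* Fix a unit vector $\theta$. A uniform direction can be written $u=\pm(\theta+tv)/\sqrt{1+t^2}$. Here $v$ is a uniform unit vector of $\theta^\perp$, and $t>0$ is independent of $v$, with density $c_kt^{k-2}(1+t^2)^{-k/2}$.

There is $0<\rho\le C\min(r,1)$ such that
$$\mathbb P\big(t\le\rho,\ w(u)\le\delta\big)\ge c\rho^{k-1}.$$
Indeed, if $r$ is below a small constant depending on $k$, take $\rho=C_kr\le1$ with $\mathbb P(t\le\rho)\ge2r^{k-1}$. Otherwise take $\rho=\rho(k,\gamma)$ with $\mathbb P(t\le\rho)\ge1-\gamma/2$.

The density of $t$ is at most $c_k\rho^{k-2}$ on $[0,\rho]$. By Fubini's theorem and homogeneity, there is a $v$ for which $w(\theta+tv)\le C\delta$ on a subset of $[0,\rho]$ of measure at least $c\rho$. Apply Lemma 10 to $(\langle\theta,X\rangle/\rho,\langle v,X\rangle)$ under the two laws, with tolerance $C\delta/\rho$. This gives
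$$w(\theta)\le C\{\delta+\rho/\log(e+\rho/\delta)\}.$$
The claim follows because $x/\log(e+x)$ increases and $\rho\le Cr$. ∎

## C SLICED WASSERSTEIN SAMPLE COMPLEXITY

**Lemma 12.** Let $q>2p$. There are $\omega>2$ and $C$, depending only on $p,q$, with the following property. Let $X_1,\dots,X_s$ be independent with $\mathbb E\|X_i\|^q\le d^{q/2}$. Let $\hat P$ be their empirical measure, $\bar P=\mathbb E\hat P$, and let $\theta\sim\sigma$ be independent of them. Then
$$\mathbb E\big[W_p^p(\hat P_\theta,\bar P_\theta)^\omega\big]\le Cs^{-\omega/2}.$$

*Proof.* Let $\psi(x)=\operatorname{sgn}(x)|x|^p$. Then $|x-y|^p\le2^{p-1}|\psi(x)-\psi(y)|$. Under the quantile coupling this gives Ebralidze's inequality (see Bobkov and Ledoux, 2019):
$$W_p^p\le p\,2^{p-1}\int|t|^{p-1}|F(t)-G(t)|\,dt.$$
Fix $a\in(2p,q)$, and set $\omega=2q/a$ and $\mathcal H=L^2((1+|t|)^{a-1}dt)$. Since $a>2p$, Cauchy–Schwarz gives $W_p^p\le C\|F-G\|_{\mathcal H}$.

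Let $\Phi(x)=\mathbf 1\{x\le\cdot\}-\mathbf 1\{0\le\cdot\}$, so that $\|\Phi(x)\|_{\mathcal H}^\omega\le(1+|x|)^q$. Given $\theta$, the difference of the two distribution functions is the centered average of the $\Phi(\langle\theta,X_i\rangle)$. Apply (F5) conditionally on $\theta$, and then use $\mathbb E(1+|\langle\theta,X_i\rangle|)^q\le C$, which follows from (F2). ∎

## D POWER GUARANTEES

The tests are scale invariant, so throughout this section we take $D=\sqrt d$.

### D.1 Proof of Theorem 2

Suppose that the Type II error at $(\mu,\nu)$ exceeds $\beta$. We bound $\mathrm{SW}_p^p(\mu,\nu)$ from above. Define the random pseudometric
$$S(P,Q)=\Big(\frac1L\sum_\ell W_p^p(P_{\theta_\ell},Q_{\theta_\ell})\Big)^{1/p}.$$

*Step 1: the permuted statistic.* Condition on the first permutation, and let $H$ be the number of $Y$'s that it places in the first sample. The permuted observations are independent. Their two empirical measures $\hat P,\hat Q$ have conditional means
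$$\bar P=a\mu+(1-a)\nu,\qquad\bar Q=a'\mu+(1-a')\nu,$$
where $a=H/n$ and $a'=(n-H)/m$. By convexity and the triangle inequality,
$$
T_1\le3^{p-1}\big\{S^p(\hat P,\bar P)+S^p(\hat Q,\bar Q)+|a-a'|\,S^p(\mu,\nu)\big\}. \tag{3}
$$
Now $a-a'=(1/n+1/m)(H-\mathbb EH)$, and $H$ is hypergeometric with variance at most $n/4$. Thus $\mathbb E|a-a'|\le n^{-1/2}$. Since $H$ is independent of the directions, Lemma 12 and (2) give $\mathbb ET_1\le Cn^{-1/2}$.

*Step 2: reduction to the profile.* Let $R=S^p(\hat\mu,\mu)+S^p(\hat\nu,\nu)$. Then $\mathbb ER\le Cn^{-1/2}$ and $S^p(\mu,\nu)\le3^{p-1}(T_0+R)$. By Markov's inequality, some $t_0=C(p,q,\alpha,\beta)n^{-1/2}$ satisfies
$$
\mathbb P(R>t_0)+\frac2\alpha\mathbb P(T_1>t_0)\le\frac\beta2. \tag{4}
$$
With $t=3^pt_0$, Lemma 7 then implies
$$
\mathbb P\Big(\frac1L\sum_\ell w(\theta_\ell)^p\le t\Big)\ge\frac\beta2. \tag{5}
$$

*Step 3: integrating the profile.* Let $\lambda=\log(4/\beta)$ and $\delta=(Lt/\lambda)^{1/p}$. Lemma 8 gives
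$$
\int\min(w,\delta)^p\,d\sigma\le4t,\qquad\sigma(w>\delta)\le4\lambda/L. \tag{6}
$$
If $L\ge8\lambda$, apply Lemma 9 to $(w-\delta)_+/(2\sqrt d)$, which is 1-Lipschitz by (2). Since $w=\min(w,\delta)+(w-\delta)_+$ and $\kappa_d\le1+p$,
$$
\mathrm{SW}_p^p(\mu,\nu)\le C_p\{t+(\lambda/L)^{\kappa_d}\}. \tag{7}
$$
If $L<8\lambda$, then (7) follows directly from (2). This proves the first claim.

*Step 4: bounded support.* For an empirical measure of $s$ independent points in the ball,
$$S^p(\hat P,\bar P)\le\frac{(2D)^{p-1}}L\sum_\ell\int_{-D}^D|\hat F_\ell-\bar F_\ell|,$$
where $\hat F_\ell,\bar F_\ell$ are the projected distribution functions. Given the directions and the permutation, the right side has mean at most $(2D)^p/\sqrt s$ and bounded differences $(2D)^p/s$. By McDiarmid's inequality, it exceeds $(2D)^p(1+\sqrt x)/\sqrt s$ with probability at most $e^{-2x}$.

Hoeffding's inequality for sampling without replacement gives $\mathbb P(|a-a'|>2\sqrt{x/n})\le2e^{-2x}$. Also $S^p(\mu,\nu)\le(2D)^p$. By (3), condition (4) therefore holds with $t_0=C_pD^p\sqrt{\log(4/(\alpha\beta))/n}$. Substituting in (7) proves the second claim. ∎

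### D.2 Upper bound in Theorem 3

Take a pair in $\mathcal B_k(\sqrt d)$ with Type II error above $\beta$. Then (5) and (6) hold with $t=Cn^{-1/2}$.

Identify the supporting subspace with $\mathbb R^k$, and let $\bar w$ be the profile of the pair rescaled to its unit ball. Write the projection of $\sqrt d\,\theta$ on this subspace as $\Gamma u$, where $u\sim\sigma_k$ is independent of $\Gamma\ge0$. Then $w(\theta)=\Gamma\bar w(u)$. By (F2), $\mathbb E\Gamma^p\le C_{k,p}$, and $\mathbb P(\Gamma<c_0)\le\beta/4$ for some $c_0=c_0(\beta)$.

Put $\delta_1=(Lt)^{1/p}/c_0$. By (5), $\sigma(w^p\le Lt)\ge\beta/2$, so
$$\sigma_k(\bar w\le\delta_1)\ge\beta/4 .$$
By independence, (6) and $\lambda\ge1$,
$$
\tfrac34c_0^p\int\min(\bar w,\delta_1)^p\,d\sigma_k\le\int\min(w^p,Lt)\,d\sigma\le4\lambda t.
$$
In particular $\sigma_k(\bar w>\delta_1)\le C/L$. Proposition 11 applies with $r=(C/L)^{1/(k-1)}$ and $\gamma=\beta/4$. Therefore
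$$
\int\bar w^p\,d\sigma_k\le Ct+\frac CL\sup\bar w^p\le Ct+\frac{C\,r^p}{L\log^p(e+r/\delta_1)}.
$$
We have $r^p/L\asymp L^{-\kappa_k}$ and $(r/\delta_1)^p\asymp\sqrt n\,L^{-\kappa_k}$. Multiplying by $\mathbb E\Gamma^p$ gives the bound. ∎

### D.3 Proof of Theorem 4

Let $\eta=(2e)^{-2}$. We first study one group, with directions $\theta_1,\dots,\theta_M$ and score $G=\max_\ell T_{g,\ell}/\ell$.

*Sampling error.* Fill the blocks with i.i.d. observations from $P\in\{\mu,\nu,(\mu+\nu)/2\}$. Let $\hat P^{(\ell)}$ be the empirical measure of block $\ell$, and set
$$R=\max_{\ell\le M}\ell^{-1}W_p^p\big(\hat P^{(\ell)}_{\theta_\ell},P_{\theta_\ell}\big).$$
For $\ell\le M$ we have $s_\ell\ge s/(4\ell\log^2(e\ell))$. Lemma 12 and a union bound give
$$\mathbb P(R>t)\le C(t\sqrt s)^{-\omega}\sum_{\ell\ge1}\ell^{-\omega/2}\log^\omega(e\ell).$$
The series converges because $\omega>2$. Choose $t=A/\sqrt s$, with $A=A(p,q)\ge1$, so that this probability is at most $\eta/3$.

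*Relabelled score.* After random swaps, each of the two samples is i.i.d. from $(\mu+\nu)/2$. The triangle inequality and a union bound give $\mathbb P(G>2^pt)\le\eta$. Independence between the two samples is not needed here.

*Observed score.* Let $\xi_\ell=w(\theta_\ell)^p$, and let $R,R'$ be the sampling errors of the two original samples. Then
$$G\ge3^{1-p}\max_\ell(\xi_\ell/\ell)-R-R'.$$
Put $u=6^pt$. If $R,R'\le t$ and $\max_\ell\xi_\ell/\ell>u$, then $G>2^pt$.

The definition of $M$ gives $M+1\ge cs^{3/4}$, so $u(M+1)\ge cs^{1/4}$. By (2), $\mathbb E\xi_1^3\le C$. Hence
$$
u\sum_{\ell\le M}\mathbb P(\xi_1>u\ell)\ge\int_u^{u(M+1)}\mathbb P(\xi_1>x)\,dx
\ge\mathbb E\xi_1-u-\frac{\mathbb E\xi_1^3}{u^2(M+1)^2}\ge\mathbb E\xi_1-Cu.
$$
By independence of the directions,
$$\mathbb P\big(\max_\ell\xi_\ell/\ell\le u\big)\le\exp\big(C-\mathrm{SW}_p^p(\mu,\nu)/u\big).$$
Since $s\ge n/(2K)$, the assumed separation makes this at most $\eta/3$. Thus the observed score satisfies $\mathbb P(G\le2^pt)\le\eta$.

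*Median.* The groups are independent, both before and after relabelling. So $\mathbb P(T_0\le2^pt)$ and $\mathbb P(T_1>2^pt)$ are each at most $2^K\eta^{K/2}=e^{-K}$. Lemma 7 bounds the Type II error by $3e^{-K}/\alpha\le\beta$. ∎

## E LOWER BOUNDS

### E.1 Proof of Proposition 5

Let $\nu$ put mass $1/2$ on each of $0$ and $De_1$. Let $\mu$ put masses $1/2-y$ and $1/2+y$ on these points, where $0<y\le1/4$. By (F2), $\mathrm{SW}_p^p(\mu,\nu)\ge c_p\,y\,(D/\sqrt d)^p$.

Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the data under $(\nu,\nu)$ and $(\mu,\nu)$. Then
$$\mathbb E_0(d\mathbb P_1/d\mathbb P_0)^2=(1+4y^2)^n,\qquad \mathbb E_1(d\mathbb P_0/d\mathbb P_1)^2=(1-4y^2)^{-n},$$
and both are at most $e^{8ny^2}$. If a test has errors at most $\alpha$ and $\beta$, Cauchy–Schwarz gives
$$
(1-\alpha-\beta)^2\le e^{8ny^2}-1,\qquad(1-\beta)^2\le\alpha e^{8ny^2},\qquad(1-\alpha)^2\le\beta e^{8ny^2}.
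$$
The first inequality forces $y\ge c(\alpha,\beta)n^{-1/2}$. For $\alpha,\beta\le1/4$, the product of the other two forces $y^2\ge\log(1/(\alpha\beta))/(32n)$. Taking $y\le1/4$ below these thresholds proves both claims. ∎

For the remark on moments, take $\nu=\delta_0$, and let $\mu$ move mass $y=(1-\alpha-\beta)/(2n)$ from $0$ to $Dy^{-1/q}e_1$. This pair lies in $\mathcal M_q(D)$, and every level-$\alpha$ test has power at most $\alpha+ny<1-\beta$ against it. Its discrepancy is of order $n^{-(1-p/q)}$, which is of larger order than $n^{-1/2}$ when $q<2p$.

### E.2 A pair whose profile concentrates near one axis

**Lemma 13.** Let $J\ge k\ge2$ be integers and let $0<r\le1$. There are laws $\mu^+,\mu^-$ on the unit ball of $\mathbb R^k$ and a set $\mathcal C\subset\mathbb S^{k-1}$ such that $\sigma_k(\mathcal C)\le Cr^{k-1}$,
$$
\int W_1(\mu_u^+,\mu_u^-)^p\,d\sigma_k\ge c\,\frac{r^{k-1+p}}{J^p},\qquad
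\int_{\mathcal C^c}W_p^p(\mu_u^+,\mu_u^-)\,d\sigma_k\le C\,r^{k-1+p}e^{-J}.
$$
The constants depend only on $k$ and $p$.

*Proof. Step 1: a narrow, smooth density.* We construct an even probability density $\varphi$ on $[-1,1]$ with
$$
\int|v|\varphi(v)\,dv\le C/J,\qquad\|\varphi^{(J)}\|_1\le(6J)^J. \tag{8}
$$
Let $\chi(x)=(\sin(x/4)/(x/4))^4$. It is the characteristic function of a variable in $[-1,1]$, so all its derivatives are bounded by $1$.

Let $b$ be the density of the average of $J+1$ independent uniform variables on $[-1,1]$. It is even and nonincreasing in $|v|$. Each of its $J+1$ convolution factors has a derivative of total mass $J+1$ in absolute value, so $\|b^{(j)}\|_1\le(J+1)^j$ for $j\le J$.

Set $\varphi(v)=\chi(Jv)b(v)/z$, where the normalizing constant satisfies
$$z\ge\chi(1)\int_{|v|\le1/J}b\ge\frac1{2J}.$$
Leibniz's rule gives $\|\varphi^{(J)}\|_1\le2J(2J+1)^J\le(6J)^J$. Reweighting by a function nonincreasing in $|v|$ can only lower the mean of $|v|$. Hence $\int|v|\varphi\le\int|v|\chi(Jv)\,dv\big/\int\chi(Jv)\,dv=C/J$, which proves (8).

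*Step 2: the pair.* Let $N=\lceil18J/r\rceil$ and $h=1/N$, so that $r/(19J)\le h\le r/(18J)$. Take independent uniform signs $\varepsilon_1,\dots,\varepsilon_N$ and independent $V_2,\dots,V_k\sim\varphi$. Let $\mu^\pm$ be the law of
$$\Big(h\sum_{i\le N}\varepsilon_i,\ V_2,\dots,V_k\Big)\quad\text{given}\quad\prod_{i\le N}\varepsilon_i=\pm1.$$
These laws live in $[-1,1]^k$. A final scaling by $k^{-1/2}$ changes only the constants.

Put $\rho(u)=\max_{i\ge2}|u_i|$ and $\mathcal C=\{\rho\le r\}$. We have $\sigma_k(\rho\le x)\asymp x^{k-1}$ for $0<x\le1$, which bounds $\sigma_k(\mathcal C)$.

*Step 3: near the axis.* The supports of the two first coordinates are at distance $2h$. By (8) and the triangle inequality,
$$W_1(\mu_u^+,\mu_u^-)\ge2h|u_1|-C\rho(u)/J.$$
This is at least $h$ when $\rho(u)\le c_kr$, which proves the first integral bound.

*Step 4: away from the axis.* Fix $u\notin\mathcal C$ and a 1-Lipschitz $f$. Let $g(x)=\mathbb Ef(x+\sum_{i\ge2}u_iV_i)$. Placing $J$ derivatives on the density of the term with $|u_i|=\rho(u)$ gives $\|g^{(J+1)}\|_\infty\le(6J/\rho(u))^J$.

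Define $\nabla g(x)=\frac12\{g(x+hu_1)-g(x-hu_1)\}$. The conditional laws of the signs have densities $1\pm\prod_i\varepsilon_i$, so
$$\int f\,d(\mu_u^+-\mu_u^-)=2\nabla^Ng(0).$$
We have $\|\nabla g\|_\infty\le\min(\|g\|_\infty,h\|g'\|_\infty)$ and $N\ge J+1$. Therefore
$$W_1(\mu_u^+,\mu_u^-)\le2h\,(6Jh/\rho(u))^J.$$
Flipping one sign couples $\mu^+$ and $\mu^-$ at distance $2h$. By (F1), the quantile coupling of their projections also moves no point by more than $2h$. Using $6Jh\le r/3$ and $J\ge k$,
$$W_p^p(\mu_u^+,\mu_u^-)\le(2h)^{p-1}W_1(\mu_u^+,\mu_u^-)\le r^pe^{-J}(r/\rho(u))^k.$$
Summing over the shells $2^jr<\rho\le2^{j+1}r$ gives $\int_{\mathcal C^c}(r/\rho)^k\,d\sigma_k\le Cr^{k-1}$, and the lemma follows. ∎

### E.3 Lower bound in Theorem 3

Closeness of the projected laws does not by itself bound the power, because all directions share the same observations. We add a common atom whose sampling noise dominates the statistic. The test then behaves like a permutation test on Bernoulli data satisfying the null.

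*Step 0: reductions.* Take $D=1$ and laws on the unit ball of a fixed copy of $\mathbb R^k$. Projecting a design onto $\mathbb R^k$ multiplies each weight by the $p$-th power of the projected length. Renormalizing the weights does not change the test. If they all vanish, the test accepts, so substituting any other design can only increase its power. By (F2), $\mathrm{SW}_p^p\ge c_pd^{-p/2}\int w^p\,d\sigma_k$. We may therefore assume $d=k$.

Proposition 5 supplies the term $n^{-1/2}$. It also gives the whole bound when $n$ is below any constant $n_0$. It remains to obtain the second term for $n\ge n_0$.

Rotate the design by an independent uniform orthogonal matrix, and call the result $\varsigma$. If a pair has power below $1-\beta$ under $\varsigma$, then some fixed rotation of that pair has power below $1-\beta$ under the original design. Write $S(P,Q)^p=\int W_p^p(P_u,Q_u)\,\varsigma(du)$ and $\eta=(1-\alpha-\beta)/6$.

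*Step 1: a good event for the design.* Apply Lemma 13 with
$$r=c_1L^{-1/(k-1)},\qquad J=k+\big\lceil\log(e+\sqrt n\,L^{-\kappa_k})\big\rceil,$$
where $c_1\le1$. Given the weights, each atom of $\varsigma$ is uniform. Hence
$$\mathbb P(\varsigma(\mathcal C)>0)\le Cc_1,\qquad\mathbb E\int_{\mathcal C^c}W_p^p(\mu_u^+,\mu_u^-)\,d\varsigma\le Cc_1n^{-1/2}.$$
Fix $c_1$ with $Cc_1\le\eta$, and fix $a_0>0$ with $\sigma_k(|u_1|<2a_0)\le\eta/2$. By Markov's inequality, with probability at least $1-3\eta$,
$$
S^p(\mu^+,\mu^-)\le n^{-1/2}\qquad\text{and}\qquad a:=\Big(\int|u_1|^p\,d\varsigma\Big)^{1/p}\ge a_0. \tag{9}
$$
From now on, condition on a design satisfying (9).

*Step 2: the alternative.* Let $\epsilon\in(0,1/2]$ be a constant chosen below. Let $Q^\pm$ be the image of $\mu^\pm$ under $x\mapsto\epsilon x$, and set
$$\mu=\tfrac12\delta_{e_1}+\tfrac12Q^+,\qquad\nu=\tfrac12\delta_{e_1}+\tfrac12Q^-.$$
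By (F1), $w(u)\ge W_1(\mu_u,\nu_u)=\frac\epsilon2W_1(\mu_u^+,\mu_u^-)$. Hence
$$
\mathrm{SW}_p^p(\mu,\nu)\ge c\,\epsilon^pL^{-\kappa_k}J^{-p}. \tag{10}
$$
Let $I_i$ indicate that the $i$-th pooled observation equals $e_1$. The $I_i$ are i.i.d. Bernoulli$(1/2)$. Let $H_b$ be the difference between their two sample means under relabelling $b$, where $b=0$ is the identity. Then $\mathbb E|H_b|\le n^{-1/2}$.

*Step 3: the atom dominates the statistic.* Put $P^y=y\delta_{e_1}+(1-y)Q^+$. Moving only the excess mass gives
$$W_p(P^y_u,P^{y'}_u)\le(|u_1|+\epsilon)|y-y'|^{1/p}.$$
That mass must cross the gap between $u_1$ and $[-\epsilon,\epsilon]$, so the distance is also at least $(|u_1|-\epsilon)_+|y-y'|^{1/p}$. By Minkowski's inequality,
$$
\big|S(P^y,P^{y'})-a|y-y'|^{1/p}\big|\le\epsilon|y-y'|^{1/p}. \tag{11}
$$

Consider either sample after a relabelling. Let $\hat P$ be its empirical measure and $\hat y$ its mass at $e_1$. Let $\bar P$ be the mean of $\hat P$ given the relabelling and the $I_i$.

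The measures $\hat P$ and $\bar P$ share their atom at $e_1$, and their remaining parts lie in the ball of radius $\epsilon$. In each direction, $W_p^p$ is therefore at most $(2\epsilon)^{p-1}\int_{-\epsilon}^\epsilon|\hat F-\bar F|$, where $\hat F,\bar F$ are the projected distribution functions. The observations are conditionally independent, so this has mean at most $(2\epsilon)^pn^{-1/2}$.

By convexity and (9), $S^p(\bar P,P^{\hat y})\le\epsilon^pn^{-1/2}$. Thus $\mathbb ES(\hat P,P^{\hat y})\le3\epsilon n^{-1/(2p)}$. Define
$$\zeta_b=(\sqrt n\,|H_b|)^{1/p},\qquad\zeta_b'=(\sqrt n\,T_b)^{1/p}/a.$$
Combining the bounds for the two samples with (11) gives, for every $b\ge0$,
$$
\mathbb E|\zeta_b-\zeta_b'|\le7\epsilon/a_0. \tag{12}
$$

*Step 4: near ties are rare.* Let $z\in\mathbb R^{n+m}$ have $n$ entries $1/n$ followed by $m$ entries $-1/m$. Then
$$(H_0,H_1)=\sum_i(z_i,z_i')(I_i-\tfrac12),$$
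where $z'$ is an independent uniform rearrangement of $z$. The correlation $\langle z,z'\rangle/\|z\|^2$ has mean $0$ and variance $1/(n+m-1)$. Moreover, $\max_iz_i^2/\|z\|^2\le1/n$.

Lindeberg's theorem, applied given $z'$, shows that $2(H_0,H_1)/\|z\|$ converges in law to $\mathcal N(0,I_2)$ along every sequence $m\ge n\to\infty$. Since $1\le n\|z\|^2\le2$, there are $x>0$ and $n_0$, depending only on $p$ and $\eta$, such that
$$\mathbb P(|\zeta_0-\zeta_1|\le2x)\le\eta^2/2\qquad\text{for all }m\ge n\ge n_0.$$

*Step 5: comparing p-values.* Fix $\epsilon$ with $14\epsilon/(a_0x)\le\eta^2/2$. By (12) and Step 4, for each $b\ge1$ the indicators of $\zeta_b\ge\zeta_0$ and $\zeta_b'\ge\zeta_0'$ differ with probability at most $\eta^2$.

The p-value $\mathsf p$ of the test is the one computed from the $\zeta_b'$. Let $\mathsf p^\circ$ be the one computed from the $\zeta_b$. Then $\mathbb E|\mathsf p-\mathsf p^\circ|\le\eta^2$. Since the $I_i$ are i.i.d., $\mathsf p^\circ$ is a valid permutation p-value. Therefore
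$$\mathbb P(\mathsf p\le\alpha)\le\mathbb P(\mathsf p^\circ\le\alpha+\eta)+\mathbb P(|\mathsf p-\mathsf p^\circ|>\eta)\le\alpha+2\eta.$$
Including the designs that violate (9), the power is at most $\alpha+5\eta<1-\beta$. Together with (10), this proves the lower bound. ∎

### E.4 Proof of Corollary 6

Theorem 2 with $L\ge\sqrt n$ and Proposition 5 show that $\epsilon^\dagger(\mathcal B_k(D))\asymp(D/\sqrt d)^pn^{-1/2}$, uniformly in $k$ and $d$.

By Theorem 3, the ratio $\tilde\epsilon/\epsilon^\dagger$ on $\mathcal B_k(D)$ is of order $1+x/\log^p(e+x)$, where $x=\sqrt n\,L^{-\kappa_k}$. It is bounded exactly when $x$ is bounded. This proves part 1.

In part 2, sufficiency follows from Theorem 2 because $\kappa_d\ge1$. If $L=O(n^a)$ with $a<1/2$, fix $k$ with $a\kappa_k<1/2$. For large $n$ we have $\mathcal B_k(D)\subset\mathcal B_d(D)$, and the ratio already diverges on $\mathcal B_k(D)$. ∎
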